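# A Euclidean-Norm Threshold for Blockchain Mining with Non-Colluding Selfish Miners

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much honest Hash power is needed to make selfish mining unprofitable when there are many attackers with arbitrary strategies. We study the longest-chain protocol without network delay. No attacker extends another attacker's block unless it has been on the public chain. Ties are settled for the whole network at once, and an honest block loses a tie only to a block mined in advance, with probability $\gamma<1$. We first prove that the attackers cannot jointly profit if the Euclidean norm of their Hash powers is below $\rho^*$ times the honest Hash power, where $\rho^*$ is the critical ratio for a single attacker. This constant is the best possible, and the attackers may hold a large majority. We next show that, under the same condition and with anonymous blocks, honest mining guarantees every miner a fair share. Consequently, every Nash equilibrium has proportional revenues and a vanishing orphan rate. Last, we give a jointly profitable attack whenever the norm is at least $1+\sqrt2$ times the honest Hash power. For fixed $\gamma$, the norm therefore determines the required honest Hash power up to a constant factor.

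## I. Introduction

Proof-of-Work blockchains are meant to pay miners in proportion to their Hash power. Eyal and Sirer [1] showed that a large miner can earn more by withholding blocks. The case of one attacker is now well understood. The smallest Hash power $\alpha^*$ at which some strategy is profitable is about 32.94% if the attacker never wins a tie, and about 25% if she wins half of her prepared ties [2]–[4].

Much less is known about several attackers. Bai, Xu, Liu and Wang [5] analyzed basic selfish mining with bounded private chains. They found a profitable threshold of 21.48% for two symmetric attackers and, by simulation, about 11% for eight. Such results show that particular attacks work, but they cannot show that a system is safe. To our knowledge, the only guarantee against arbitrary strategies comes from merging all attackers into one, which requires their *total* Hash power to be below $\alpha^*$.

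Three questions remain: *1) How much honest Hash power defeats every strategy of any number of non-colluding attackers? 2) When is honest behavior the only equilibrium outcome? 3) Which statistic of the Hash power distribution measures the danger?*

Let $\alpha_1,\dots,\alpha_m$ be the attackers' Hash powers and $\alpha_h$ the honest Hash power. Write
$$\|\alpha\|=\Big(\sum_{j=1}^m\alpha_j^2\Big)^{1/2},\qquad \rho^*=\frac{\alpha^*}{1-\alpha^*}.$$
Thus $\|\alpha\|^2$ is the attackers' part of the Herfindahl–Hirschman index. In the model of Section II (no delay, no collusion, network-wide ties that only prepared blocks can win), we prove the following.

- **Threshold.** If $\|\alpha\|<\rho^*\alpha_h$, the honest miners receive at least their fair share of expected revenue at every time horizon. Private chains may have any length, and the attackers may share all their information. No larger constant works.
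- **Equilibria.** Under the same condition, if blocks are anonymous, any miner secures a fair share by mining honestly. Every Nash equilibrium has the long-run revenues and orphan rate of honest mining.
- **Matching attack.** If $\|\alpha\|\ge(1+\sqrt2)\alpha_h$, the attackers can jointly profit without private communication. For $m$ symmetric attackers and fixed $\gamma$, the profitable threshold over all strategies is thus $1/(m+\Theta(\sqrt m))$.

Section II gives the model. Sections III–V prove the three results. Section VI evaluates the bounds, Section VII discusses related work, and Section VIII concludes.

## II. Mining Model

### A. System Description

There are $m$ attackers and an honest miner, called Henry as in [5]. Their Hash powers are positive and sum to one. Blocks are found at the times of a Poisson process. Each block belongs to a given miner with probability equal to that miner's Hash power, independently of the past. Published blocks are seen at once, and all miners agree on one *public chain*.

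### B. Mining, Release and Tie-Breaking

Henry mines on the tip of the public chain and publishes immediately. An attacker may keep any number of private branches, and may publish any of her blocks, with its ancestors, at any time. The following rules apply.

- *(Non-collusion)* An attacker mines on one of her own blocks, or on a block that is or has been on the public chain.
- *(Override)* If blocks higher than the public tip are released, possibly in a chain reaction, the public chain moves to one of the highest. The choice among them is arbitrary.
- *(Tie)* When Henry publishes a block, attackers may answer at once with previously mined blocks of the same height. The public chain then moves to one of these with total probability $\gamma\in[0,1)$. No other tie changes the public chain.

Theorem 1 only uses that the last probability is at most $\gamma$. In [5], uninvolved miners choose their side of a tie separately, whereas here the network chooses once. For $\gamma=0$, both conventions keep all uninvolved miners on Henry's block.

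A single attacker who ignores how a tie was settled faces exactly the model of [2]. We write $\alpha^*=\alpha^*(\gamma)$ for the profitable threshold of that model.

### C. Definition

Let $R_i(t)$ be the expected number of blocks of miner $i$ on the public chain just before the $(t+1)$-st discovery. Let $\bar L(t)=\sum_iR_i(t)$, with Henry included in the sum. Then $t-\bar L(t)$ is the expected number of blocks off the chain.

**Definition 1 (Relative Revenue).** The relative revenue of miner $i$ is $\hat R_i=\liminf_{t\to\infty}R_i(t)/\bar L(t)$. An attack is *jointly profitable* if $\sum_{j=1}^m\hat R_j>1-\alpha_h$.

For strategies that restart after cycles of finite mean length, this agrees with the definitions in [2], [5].

## III. Profitable Threshold under Arbitrary Strategies

### A. Main Result

**Theorem 1.** *Suppose $\|\alpha\|<\rho^*\alpha_h$. There is $\eta>0$, depending only on $\gamma$ and the Hash powers, such that for all non-colluding strategies and all $t$,*
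$$R_h(t)\ \ge\ \alpha_h\bar L(t)+\eta\,\big(t-\bar L(t)\big).$$
*This holds even if one controller, who sees all private blocks, chooses every attacker's actions.*

For $m=1$ the hypothesis reads $\alpha_1<\alpha^*$, so $\rho^*$ cannot be increased.

Throughout, we put
$$a_j=\frac{\alpha_j}{\alpha_h},\quad A=\sum_ja_j,\quad \rho=\frac{\|\alpha\|}{\alpha_h},\quad \lambda=\frac{\rho}{1-\rho},\quad \varepsilon=1-\gamma .$$
Note that $1+A=1/\alpha_h$. We will find $\kappa>1+A$ such that, in expectation, Henry owns at most a fraction $1/\kappa$ of the blocks off the chain.

The proof divides time into rounds. The attacker who starts a round already holds a block, and we compare her with a single attacker. Every other attacker $j$ can be charged $O(a_j^2)$, roughly because she needs two blocks of her own to do further harm.

### B. The Catch-Up Race

Consider an attacker whose branch has $n\ge1$ blocks and is $d\ge0$ blocks behind. Henry's next block leads to the state $(d+1,n)$. If $d\ge1$, her own next block leads to $(d-1,n+1)$ at a cost $c$. If $d=0$, it wins a prize $\kappa n$.

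**Definition 2 (Race Bound).** Let $0<a\le1/2$. A function $S(d,n)\ge0$ is an *$(a,\kappa,c)$-bound* if it is nonincreasing in $d$, nondecreasing in $n$, and
$$a\kappa n+S(1,n)\le(1+a)S(0,n),\tag{1}$$
$$a\big(S(d-1,n+1)-c\big)+S(d+1,n)\le(1+a)S(d,n)\qquad(d\ge1).\tag{2}$$
Its *entry value* is $r=S(0,1)$.

A bound remains a bound if $\kappa$ is lowered or $c$ is raised. Convex combinations of bounds combine $(\kappa,c,r)$ linearly. The minimum of two $(a,\kappa,c)$-bounds is another one.

**Lemma 1.** *There are $(a,\kappa,c)$-bounds with*

1. *$c=0$ and $r=\kappa a/(1-a)$;*
2. *$c=\kappa a$ and $r=\kappa a$;*
3. *$c=2\kappa a$ and $r=\kappa a/(1+a)$.*

*Proof:* For part 1, take $S=\kappa a^{d+1}\big(n+\frac{d+a}{1-a}\big)$. Both (1) and (2) are equalities. Monotonicity in $d$ amounts to $a^2/(1-a)\le(1-a)n+d$, which holds for $a\le1/2$.

For part 2, take $S=\kappa a^{d+1}n$. Then (1) is an equality and (2) reduces to $a^{d+1}\le a^2$.

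For part 3, change the last function at $n=1$ only, setting $S(0,1)=\kappa a/(1+a)$ and $S(d,1)=0$ for $d\ge1$. At $n=1$, (1) is an equality and (2) follows from $S(d-1,2)\le2\kappa a$. ∎

The next lemma is the only place in the proof that uses the definition of $\rho^*$.

**Lemma 2.** *Suppose $\rho<\rho^*$. Then $\rho<1/2$ and $\lambda<\varepsilon$. Moreover, there is $r_0$ with*
$$\lambda<\varepsilon(1+\rho-r_0)\tag{3}$$
*such that every $a\in(0,\rho]$ has an $(a,\kappa_0,1)$-bound with entry value $r_0$, where $\kappa_0=\rho(1+a)/a$.*

*Proof:* Consider a single attacker with $x$ times Henry's Hash power, where $x<\min(\rho^*,1)$. Let $V_T(d,n)$ be her optimal value in the race with $\kappa=1+x$ and $c=1$, when she may quit at any time and must stop after $T$ blocks. Thus $V_0=0$ and
$$V_{T+1}(d,n)=\max\Big\{0,\ \frac{xY_T(d,n)+V_T(d+1,n)}{1+x}\Big\},$$
where $Y_T(0,n)=(1+x)n$ and $Y_T(d,n)=V_T(d-1,n+1)-1$ for $d\ge1$.

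Let her repeat the following cycle, with $T\ge1$. She mines on the public tip until she finds a block, and withholds it.

- If she also finds the next block, she mines privately until her lead falls to one, and then publishes. This orphans $1/(1-x)$ of Henry's blocks on average and none of hers.
- Otherwise she ties Henry's block. Unless Henry next extends her block, she plays the race from $(0,1)$ optimally for horizon $T$.

This is a strategy of the model in [2]. Let $K$ and $O$ be the numbers of Henry's and of her orphans in a cycle. By Wald's identity, the strategy is profitable exactly when $\mathbb E[xK-O]>0$.

In the race, winning from $(0,n)$ gives $xK-O=xn$, and quitting with $n$ blocks gives $-n$. In both cases she has paid the cost $n-1$ times, so $xK-O$ is the race payoff minus one. If the tie is settled in her favor, $xK-O=x$. Since she cannot profit,
$$\frac{x^2}{1-x}+\gamma x+\varepsilon\big(V_T(0,1)-1\big)\le0,$$
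that is,
$$\frac{x}{1-x}\le\varepsilon\big(1+x-V_T(0,1)\big).\tag{4}$$
As $V_1(0,1)=x$, we get $x/(1-x)\le\varepsilon$. Hence $\rho^*\le1/2$ and $\lambda<\varepsilon$.

Now fix $x\in(\rho,\rho^*)$. The function $x^dn$ is an $(x,1/x,1)$-bound, and $1+x\le1/x$. Induction therefore gives $V_T(d,n)\le x^dn$. In particular $Y_T(1,n)\le n\le Y_T(0,n)$, and another induction shows that $V_T$ is nonincreasing in $d$ and nondecreasing in $n$. So the increasing limit $V=\lim_T V_T$ is an $(x,1+x,1)$-bound. Put $r_0=V(0,1)$. Since $y/(1-y)-\varepsilon y$ is strictly increasing, (4) gives (3).

Finally, let $\theta=(1+a)/(1+x)\le1$ and $S(d,n)=\theta^dV(d,n)$. Multiplying (1) for $V$ by $\theta$ gives (1) for $S$ with $\kappa=x(1+a)/a\ge\kappa_0$. Because $y/(1+y)^2$ increases on $[0,1]$, we have $a\le x\theta^2$. The left side of (2) for $S$ is thus at most
$$\theta^{d+1}\Big[x\big(V(d-1,n+1)-1\big)^++V(d+1,n)\Big].$$
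By (2) and monotonicity for $V$, this is at most $\theta^{d+1}(1+x)V(d,n)=(1+a)S(d,n)$. ∎

### C. Choice of Constants

The Euclidean norm enters through two inequalities, proved in the Appendix.

**Lemma 3.** *Let $a>0$, $b\ge0$ and $a^2+b^2=\rho^2\le1/4$. Then*
$$a+2b^2\le\lambda(1-a),\tag{5}$$
$$\frac a\kappa+2b^2\le\lambda\,\frac{1-a}{1+a}\qquad\text{if }\kappa\ge\min(1+a+b,\ \kappa_0).\tag{6}$$

Given $\kappa$, call attacker $j$ *large* if $\kappa a_j\ge1$, and *small* otherwise. Put
$$F_j=2\kappa\sum_{l\ne j}a_l^2,\qquad \sigma_j=\frac{\kappa-A+F_j}{1-a_j}.$$

**Lemma 4.** *Suppose $\rho<\rho^*$. There are $\kappa>1+A$ and $(a_j,\kappa,c_j)$-bounds $S_j$, with entry values $r_j$, having the following properties.*

*If $j$ is large, then $c_j=0$, $r_j=\kappa a_j/(1-a_j)$, and*
$$\kappa a_j+F_j+\gamma(\kappa-1)\le A,\qquad 2\kappa\rho^2\le A.\tag{7}$$
*If $j$ is small, then $c_j=\min(1,2\kappa a_j)$, $r_j\le\kappa a_j$, and*
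$$a_j\sigma_j+F_j+\gamma\kappa+\varepsilon r_j-1\le A,\qquad \sigma_j\le\kappa+1.\tag{8}$$

*Proof:* Fix $j$, and write $a=a_j$ and $b^2=\rho^2-a^2$. Choose $S_j$ as follows.

- If $\kappa\ge1/a$, use part 1 of Lemma 1.
- If $\kappa<1/(2a)$, use part 3, and put $\bar r=\kappa a/(1+a)$.
- Otherwise, interpolate piecewise linearly in $\kappa$ between the zero function at $0$, the bound of Lemma 2 at $\kappa_0<1/a$, and part 2 at $1/a$. This gives an $(a,\kappa,1)$-bound with some entry value $\bar r$. Let $S_j$ be its minimum with part 2 at $\kappa$.

For small $j$ we have $r_j\le\min(\bar r,\kappa a)$. A slight increase of $\kappa$ does not change which case applies, and it changes $\bar r$ continuously. It therefore suffices to prove (7) and (8) *strictly* at $\kappa=1+A$, with $\bar r$ in place of $r_j$. At this value, $\kappa\ge1+a+b$.

Let $j$ be large. By (5),
$$\kappa(a+2b^2)\le\lambda(\kappa-\kappa a)<\varepsilon(\kappa-1),$$
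which is the first part of (7). Also $\kappa\ge1/a>2$, so $2\kappa\rho^2<\kappa/2<A$.

Let $j$ be small. By (5), $1-a-2b^2>a$. Hence $\kappa(1-a-2b^2)>a$, which says $\sigma_j<\kappa+1$. The first part of (8) holds strictly if $\Phi(\kappa,\bar r)>0$, where
$$\Phi(k,r)=\varepsilon(1-a)(k-r)-a-2kb^2 .$$
For $\bar r=\kappa a/(1+a)$, this follows from (6) and $\lambda<\varepsilon$.

It remains to treat the interpolated bound. Since $\kappa_0\ge1+\rho$, (3) gives
$$\varepsilon(\kappa_0-r_0)>\lambda(\kappa_0-\rho)=\frac{\lambda\kappa_0}{1+a}.$$
So (6) yields $\Phi(k,kr_0/\kappa_0)>0$ both for $k=\kappa$ and for $k=\kappa_0$. This settles the case $\kappa\le\kappa_0$. By (5),
$$a\,\Phi(1/a,1)=\varepsilon(1-a)^2-a^2-2b^2\ge\varepsilon(1-a)-a-2b^2>0.$$
As $\Phi$ is affine, it is positive on the segment from $(\kappa_0,r_0)$ to $(1/a,1)$. This settles the case $\kappa>\kappa_0$. ∎

Fix these constants from now on. Note that $\sigma_j\ge1$.

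### D. State and Potential

Fix arbitrary non-colluding strategies, and let $L$ be the current height of the public chain. The *depth* $d(u)$ of a block $u$ is $L$ minus its height. The *lead* $y_j\ge0$ is the amount by which attacker $j$'s highest block exceeds $L$, or $0$ if it does not. Put $M=\max_jy_j$.

**Write-offs.** A block of Henry is *open* until we *write it off*. The *conflict set* $\Gamma(u)$ consists of the open blocks other than $u$ and its ancestors. The *stake* of $u$ is $n(u)=|\Gamma(u)|-d(u)$. There are two rules.

- When an attacker finds a child of a block $u$ of depth $0$, all of $\Gamma(u)$ is written off.
- Henry's new block is written off at once if it was found when $M\ge2$, or if it loses a tie.

Let $C$ count the blocks written off so far.

**Lemma 5.** *Open blocks stay on the public chain. Conflict sets are nested. A block that has ever been on the public chain has stake at most $0$.*

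*Proof:* By induction, the two rules keep the conflict set of every block of negative depth empty. An override moves the public chain to such a block. A lost tie moves it to a block that had negative depth just before Henry's block, and Henry's block is written off. This proves the first claim.

The open blocks thus lie on one chain, and each conflict set consists of the open blocks above some height. This proves the second claim.

Suppose $u$ was on the public chain at some time. Any open block no higher than $u$ already existed then, so it is $u$ or an ancestor of $u$. Hence $|\Gamma(u)|\le d(u)$. ∎

**Threats.** A *threat* is a block of nonnegative depth and positive stake. By Lemma 5 it has never been on the public chain, so only its owner can extend it. The stake of a block never increases, and threats arise in only two ways.

- An attacker extends a block of positive depth. The child's stake is the parent's stake plus one.
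- Henry finds a block when $M=1$, and it stays open. The blocks of depth $-1$ then get depth $0$ and stake $1$.

**Races and rounds.** Each threat will either be *loose* or belong to a *race*. A race is a set of threats of one attacker with a common conflict set. Its state $(d,n)$ is the depth and stake of a highest member. A block that ceases to be a threat is removed, and an empty race is deleted.

If no round is in progress, attacker $i$ starts a *round* by finding a block of negative depth. If $i$ is large, she also starts one by finding a threat whose parent is not in a race. She is the *leader* of the round, and the other attackers are *followers*.

New threats, including one that starts a round, are classified as follows.

- A threat whose parent is in a race joins that race.
- Any other threat of a large leader is loose.
- The remaining new threats form new races, one for each owner.

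Let $z$ be the largest stake of a loose threat, or $0$ if there is none. The round ends as soon as $M=z=0$. Only a large leader owns loose threats, so every new race has stake $1$.

**Potential.** Put $w_j=\kappa a_j$ for small $j$, and $w_j=\kappa a_j/(1-a_j)$ for large $j$. Put $g_j=2\kappa a_j-w_j$. Then $g_j\ge0$ and $r_j\le w_j\le\kappa$.

The potential $U$ is the sum of $S_j(d,n)$ over all races, where $j$ is the owner. During a round with leader $i$, we add
$$1+\kappa(M-1)^++P+\sum_{j\ne i}\big(g_jy_j+w_j\mathbf 1\{y_j=M\ge1\}\big),\tag{9}$$
where
$$P=\begin{cases}\kappa(z-1)^+&\text{if $i$ is large},\\(\sigma_i-\kappa)(y_i-1)^+&\text{if $i$ is small}.\end{cases}$$
Initially $U=0$. Since $y_i\le M$, we always have $U\ge0$.

### E. State Transitions

**Lemma 6.** *An override that raises $L$ by $k$ lowers $U$ by at least $k$.*

*Proof:* Raise $L$ one unit at a time. Before each unit we have $M\ge1$. Depths rise, and stakes and positive leads fall, so no race or follower term grows.

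If $M\ge2$, then $\kappa(M-1)^++P$ falls by at least $\min(\kappa,\sigma_i)\ge1$. If $M=1$ and $z\ge2$, then $P$ falls by $\kappa$. If $M=1$ and $z\le1$, the round ends and the constant $1$ in (9) disappears. ∎

Define the *drift* of a quantity as $1+A$ times its conditional expected change at the next discovery, including any resulting tie. We condition on the whole past and on the blocks being mined on. Thus Henry's discovery has weight $1$, and attacker $j$'s has weight $a_j$.

**Lemma 7.** *The drift of $\kappa C+U$ is at most $A$.*

*Proof:* We treat races first, then followers, and then the leader.

*Races.* Henry's block moves an existing race from $(d,n)$ to $(d+1,n)$ or $(d+1,n-1)$. Write-offs only lower stakes. So the term of a race cannot grow unless its owner $j$ mines on a highest member.

If she does and $d\ge1$, the race contributes at most $a_jc_j$, by (2). If she does and $d=0$, her block would write off $n$ blocks and delete the race. By (1), the race and this write-off together contribute at most $0$. A new race created by her own block contributes at most $a_jr_j$. Extending a block of depth $0$ that is not a threat writes off nothing.

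Hence these effects contribute at most $a_je_j$, where $e_j=\max(c_j,r_j)$, if $j$ mines on a block of positive depth. In that case her block does not change $y_j$. Otherwise they contribute at most $0$. We always have $e_j\le2\kappa a_j$, and $e_j\le1$ for small $j$. Loose threats, and races created by Henry's block, are counted below.

*No round in progress.* Here $M=0$, so Henry's block causes no write-off and creates no threat. A small attacker either starts a round, which adds $1$, or contributes at most $a_je_j\le a_j$. A large attacker has $c_j=0$ and creates no race, so she also contributes at most $a_j$. The total is at most $A$.

From now on, a round with leader $i$ is in progress.

*Followers.* We charge follower $j$ with her races, her term in (9), and any rise of $\kappa(M-1)^+$ caused by her block. No attacker's block raises the term of another follower, and no follower's block raises $P$.

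If $y_j\ge1$, Henry's block lowers $g_jy_j$ by $g_j$. If $M\ge2$, it leaves the indicator unchanged. If $y_j=M=1$, it replaces $w_j$ by at most one race, of value $r_j\le w_j$. There are three possibilities for her own block.

- It would not raise $y_j$. She contributes at most $a_je_j$.
- It would raise $y_j$ from $0$ to $1$. She contributes at most $a_j(g_j+w_j)=2\kappa a_j^2$, and at most $a_jg_j$ if $M\ge2$.
- It would raise a positive $y_j$. Then it either raises $M$ or at worst switches on her indicator. She contributes at most $a_j(g_j+\kappa)-g_j$. This equals $\kappa a_j^2$ for small $j$, and $2\kappa a_j^2$ for large $j$.

So the followers contribute at most $F_i$ in total. Moreover, when $M\ge2$, a small follower contributes at most $a_j$.

*Large leader.* Her races contribute at most $0$, since $c_i=0$ and she creates no new race. Apart from them, her block adds at most $\kappa$. Indeed, extending a block of negative depth raises $M$ by at most one, and extending a block of positive depth raises $z$ by at most one. Extending a block of depth $0$ leaves $(M-1)^+$ unchanged. If that block is loose with stake $k\le z$, then $k$ blocks are written off. As conflict sets are nested, $z$ falls to at most $z-k$, so $P$ falls by at least $\kappa(k-1)$.

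Now consider Henry's block. If $M\ge2$, its write-off cancels the fall of $\kappa(M-1)$. If $M\le1$ and it stays open, it adds nothing, since $z$ becomes at most $\max(z,1)$. If $M=1$ and it loses a tie, it adds $\kappa$, but either $P$ falls by $\kappa$ or the round ends. Henry thus contributes at most $\gamma(\kappa-1)$. By (7), the total is at most $\kappa a_i+F_i+\gamma(\kappa-1)\le A$.

*Small leader.* Here $z=0$ and $M\ge1$. A block that raises $y_i$ adds $\sigma_i$ if $y_i=M$, adds $\sigma_i-\kappa$ if $1\le y_i<M$, and adds $0$ if $y_i=0$. As $e_i\le1\le\sigma_i$, she contributes at most $a_i\sigma_i$. We distinguish three cases.

*(a) $M=1$.* Henry's block ends the round and removes the constant $1$. With probability at most $\gamma$ it is written off. Otherwise it gives the leader at most one race, of value $r_i\le\kappa$. The total is at most $a_i\sigma_i+F_i+\gamma\kappa+\varepsilon r_i-1\le A$, by (8).

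*(b) $y_i\ge2$.* Henry's block adds $\kappa-\sigma_i$. The total is at most $a_i\sigma_i+F_i+\kappa-\sigma_i=A$.

*(c) $M\ge2$ and $y_i\le1$.* Henry's block adds $0$, and the leader contributes at most $a_i\max(e_i,\sigma_i-\kappa)$. If all attackers are small, then by (8) every attacker $j$ contributes at most $a_j$, for a total of at most $A$. Otherwise (7) gives $F_i\le2\kappa\rho^2\le A$, so
$$\sigma_i-\kappa=\frac{\kappa a_i+F_i-A}{1-a_i}\le2\kappa a_i .$$
The total is then at most $2\kappa a_i^2+F_i=2\kappa\rho^2\le A$. ∎

*Proof of Theorem 1:* Let $G$ be the total increase of $L$ caused by overrides. Evaluate all quantities just before the $(t+1)$-st discovery. By Lemmas 6 and 7,
$$\mathbb E[\kappa C+U+G]\le\frac{A}{1+A}\,t=(1-\alpha_h)t .$$
Each of Henry's blocks raises $L$ by one, so $\bar L(t)=\alpha_ht+\mathbb EG$. Since $U\ge0$, we get $\kappa\,\mathbb EC\le t-\bar L(t)$. By Lemma 5,
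$$R_h(t)\ge\alpha_ht-\mathbb EC\ge\alpha_h\bar L(t)+\Big(\alpha_h-\frac1\kappa\Big)\big(t-\bar L(t)\big).$$
Finally, $\eta=\alpha_h-1/\kappa$ is positive because $\kappa>1+A$. ∎

## IV. Equilibria under Multiple Attackers

Now let each attacker choose a non-colluding strategy to maximize her own $\hat R_i$. She observes her own blocks and the public history, and may use private or shared randomness.

As in [5], mining is *anonymous*. If an attacker behaves exactly like Henry, neither the other miners nor the tie-breaking rule can tell her blocks from his.

**Theorem 2.** *Suppose that $\|\alpha\|<\rho^*\alpha_h$, that mining is anonymous, and that all strategies are non-colluding.*

1. *An attacker $i$ who mines honestly obtains $R_i(t)\ge\alpha_i\bar L(t)$ for all $t$, whatever the others do.*
2. *Honest mining by all is a Nash equilibrium, and no group can raise its total relative revenue by deviating from it.*
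3. *In every Nash equilibrium, $R_i(t)/\bar L(t)\to\alpha_i$ for every miner, and $\bar L(t)/t\to1$.*

*Proof:* Merging honestly behaving attackers with Henry lowers $\|\alpha\|$ and raises $\alpha_h$. So Theorem 1 applies to the merged system. If no attacker remains, its conclusion is trivial.

For part 1, merge $i$ with Henry. Together they obtain at least $(\alpha_i+\alpha_h)\bar L(t)$. By anonymity, the merged history is independent of which of the two found each of their blocks. Given that history, each such block belongs to $i$ with probability $\alpha_i/(\alpha_i+\alpha_h)$. This gives the claim.

For part 2, merge all non-deviators with Henry. They keep at least their fair share, so the deviators get at most theirs.

For part 3, part 1 shows that $\hat R_i\ge\alpha_i$ for every attacker in equilibrium. By Theorem 1,
$$0\ \ge\ \sum_{i=1}^m\Big(\frac{R_i(t)}{\bar L(t)}-\alpha_i\Big)+\eta\,\frac{t-\bar L(t)}{\bar L(t)} .$$
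Every term on the right has a nonnegative lower limit, so every term tends to $0$. Henry's share converges because the shares sum to one. ∎

## V. A Matching Attack

Among many attackers, one soon finds two blocks, as in the birthday problem. This shows that the Euclidean norm is the right measure for every distribution of Hash power.

**Theorem 3.** *For all Hash powers and all $\gamma$, there are non-colluding strategies, each using only the attacker's own blocks and public information, for which all revenue shares converge and*
$$\hat R_h<\frac{1+2\rho}{\rho^2}\,\alpha_h .$$
*They are jointly profitable if $\|\alpha\|\ge(1+\sqrt2)\alpha_h$. If the attackers are also symmetric, each of them profits.*

*Proof:* The attackers mark their blocks, so that Henry's blocks can be recognized. While the public tip is marked, they mine on it and publish immediately. Whenever Henry publishes a block, every attacker starts a new private branch on its parent. The first attacker to find two blocks publishes them, unless Henry finds another block first.

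Scale time so that Henry has rate $1$. His block survives with probability
$$Q=\int_0^\infty e^{-s}\prod_j(1+a_js)e^{-a_js}\,ds .$$
Let $f(y)=y-\ln(1+y)$. The ratio $f(y)/y^2=\int_0^1\frac{v\,dv}{1+yv}$ is decreasing, so $\sum_jf(a_js)\ge f(\rho s)$. Therefore
$$Q\le\int_0^\infty(1+\rho s)e^{-(1+\rho)s}\,ds=\frac{1+2\rho}{(1+\rho)^2}.$$

The process restarts at each of Henry's blocks. After a success, the attackers place two blocks on the chain, and on average $A$ more before Henry's next block. Hence
$$\hat R_h=\frac{Q}{Q+(1-Q)(2+A)}<\frac{Q}{1-Q}\,\alpha_h\le\frac{1+2\rho}{\rho^2}\,\alpha_h .$$
The last factor is at most $1$ when $\rho\ge1+\sqrt2$. Symmetric attackers have equal revenues. ∎

We do not claim that these strategies form an equilibrium.

**Remark.** Theorem 1 needs both non-collusion and the restriction to prepared ties. Attackers who extend each other's blocks act as one miner, so only their total Hash power matters.

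Suppose instead that a block mined *after* Henry's could win a tie with probability $p>0$, as under uniform tie-breaking. Modify the attack above so that the first rival block is published at once, after which all attackers mine honestly until Henry's next block. Each rival block orphans Henry's block with probability $p$, and is itself orphaned otherwise. By the criterion used in Lemma 2, this is jointly profitable when $Ap>1-p$. That condition reads $\alpha_h<p$, however small the individual attackers are.

## VI. Evaluation

The numbers below come from the theorems and from the known value $\alpha^*(0)\approx0.3294$ [2], [3], which gives $1/\rho^*\approx2.04$. No proof above uses this value.

**Observation 1.** *The threshold at which $m$ symmetric non-colluding attackers can all profit lies between*
$$\frac1{m+\sqrt m/\rho^*}\qquad\text{and}\qquad\frac1{m+(\sqrt2-1)\sqrt m}.$$

Table I compares these bounds with the bound from merging. As $m$ grows, the ratio of our two bounds tends to one, while merging remains off by a factor of about three.

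**Table I.** Bounds on the profitable threshold per attacker, for $\gamma=0$.

| $m$ | Lower bound by merging | Lower bound (Theorem 1) | Upper bound (Theorem 3) |
|---|---|---|---|
| 4 | 8.2% | 12.4% | 20.7% |
| 8 | 4.1% | 7.3% | 10.9% |
| 16 | 2.1% | 4.1% | 5.7% |
| 100 | 0.33% | 0.83% | 0.96% |

**Observation 2.** *For every positive honest share, some cap on the size of non-colluding pools is safe.*

If every attacker has Hash power at most $\bar\alpha$, then $\|\alpha\|^2\le\bar\alpha(1-\alpha_h)$. The norm condition of Theorems 1 and 2 thus holds when
$$\bar\alpha<\frac{(\rho^*\alpha_h)^2}{1-\alpha_h}.$$
For example, with $\gamma=0$, strategic pools of at most 3% each cannot jointly profit even if together they hold 70% of the Hash power. By Theorem 3, the quadratic dependence on small $\alpha_h$ cannot be improved.

## VII. Related Work

*One attacker.* Sapirshtein et al. [2] computed nearly optimal strategies through a Markov decision process, and Lee [3] corrected and certified their upper bounds. Kiayias et al. [6] and Sakurai et al. [4] proved that honest mining is an equilibrium below a threshold. These works bound one deviator against honest opponents. We take from them the linearization of relative revenue and the use of potential functions. Versions of the catch-up race appear in [3], [6], and Definition 1 follows [4].

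*Multiple attackers.* Bai et al. [5] and Marmolejo-Cossío et al. [7] derived revenues for fixed strategies with short private chains. The former also computed approximate best responses under partial observation. The latter found Hash powers at which a two-strategy game has both an honest and a selfish equilibrium. So Theorem 2 does not follow from the existence of an honest equilibrium.

Leelavimolsilp et al. [8] asked for a safe level of honest Hash power and estimated it by simulation. Other experiments appear in [9], [10]. Theorems 1 and 3 bound the level needed to prevent joint profit, over all non-colluding strategies.

Sarenche et al. [11] also use a sum of squared Hash powers. In their work it describes the pools facing one bribing attacker, and lower concentration helps that attacker. Biais et al. [12] showed that forks can occur in equilibrium when miners coordinate on a common branch, which non-collusion excludes.

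## VIII. Conclusion

In the longest-chain model without delay and with network-wide ties, non-colluding attackers cannot jointly profit if a single attacker with their Euclidean norm would be below the threshold against the same honest Hash power. With anonymous blocks, every equilibrium in this range has the honest long-run outcome. A simple attack shows that the norm is the right measure up to a constant factor for fixed $\gamma$. The exact threshold for a given distribution remains open, as do models with delay or with ties that split the network.

## Appendix: Proof of Lemma 3

Put $\delta=\rho-a\ge0$. Then
$$b^2=\delta(\rho+a),\qquad 1+\lambda=\frac1{1-\rho}\ge4\rho,$$
and so
$$\lambda(1-a)=a+(1+\lambda)\delta\ge a+4\rho\delta .$$
Since $2b^2\le4\rho\delta$, this gives (5).

For (6), multiply by $1+a$. As $\rho+a\le1$,
$$2(1+a)b^2-4\rho\delta=2\delta\big(a(\rho+a)-\delta\big)\le2\delta(a-\delta).$$
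It therefore suffices to show
$$2\delta(a-\delta)\le a\Big(1-\frac{1+a}\kappa\Big).$$
The right side increases with $\kappa$, so we check the two values in (6).

At $\kappa=\kappa_0$, the right side is $a\delta/\rho\ge2a\delta$.

At $\kappa=1+a+b\le1+\sqrt2\,\rho<7/4$, the right side is $ab/\kappa\ge\frac47a\sqrt{2a\delta}$. With $u=\delta/a$, the claim follows from
$$\sqrt u\,(1-u)\le\frac{2}{3\sqrt3}<\frac{2\sqrt2}{7}.\qquad∎$$
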